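\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}[2]{|#1\rangle\langle #2|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{\textbf{Sharp rank bounds for covariation approximations of nearly invariant Hermitian L\'evy processes}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

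\begin{abstract}
The Hermitian L\'evy processes associated to the Bercovici--Pata bijection are known to be limits of covariations of $\CC^d$-valued L\'evy processes. We show that an arbitrarily small change of a nonzero Gaussian covariance can destroy this property. To approximate all processes with rank one jumps whose Gaussian covariance has been changed by a relative amount at most $\eps\le1$, one needs covariations of $d\times k$ matrix L\'evy processes with $k$ of order $1+\eps^2d$, and this order suffices. For differences of independent quadratic variations, when only the traceless part is approximated, the order is $1+\eps d$. The main step is a trace norm inequality for forms which are nonnegative on matrices of low rank. It also shows that, for $2\le k\le d$, the largest completely bounded norm of a unital $k$-positive map on $d\times d$ matrices has order $\sqrt{d/k}$. The previous upper bound had order $d/k$.
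\end{abstract}

\section{Introduction}

Benaych-Georges \cite{BG} and Cabanal-Duvillard \cite{CD} realized the Bercovici--Pata bijection \cite{BP} by unitarily invariant, infinitely divisible Hermitian random matrices. The associated matrix L\'evy processes, called BGCD processes, have jumps of rank one. In dimension $d$ their Gaussian covariance is a multiple of the operator
\begin{equation}\label{Ad}
\cA_d\Theta=\frac{1}{d+1}\bigl(\Theta+\tr(\Theta)I_d\bigr).
\end{equation}

Dom\'inguez-Molina, P\'erez-Abreu and Rocha-Arteaga \cite{DPR} described these processes by means of vector valued ones. A Hermitian L\'evy process of bounded variation with rank one jumps is a difference $[X]-[Y]$ of independent quadratic variations of $\CC^d$-valued L\'evy processes \cite[Theorem 9]{DPR}. Every BGCD process, including its Gaussian part, is a sample path limit of covariations $[X,Y^*]$ of $\CC^d$-valued L\'evy processes \cite[Theorem 12]{DPR}.

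The first result needs no invariance, and one may ask whether the second extends in the same way. It does not. We show in Section 3 that the BGCD processes are the only unitarily invariant limits, and that arbitrarily small perturbations of (\ref{Ad}) can prevent approximation. On the other hand, every Hermitian L\'evy process is a limit of covariations of $d\times d$ matrix processes. This leads to the problem of how many columns $X$ and $Y$ must have.

The aim of this paper is to answer that question up to universal constants. Let $d\ge2$ and $0<\eps\le1$. Consider all Hermitian L\'evy processes with rank one jumps and Gaussian covariance between $(1-\eps)\cA_d$ and $(1+\eps)\cA_d$. Let $r(d,\eps)$ be the least $k$ for which all of them are limits of covariations of $d\times k$ matrix L\'evy processes. Let $r_+(d,\eps)$ be the corresponding number for differences of independent quadratic variations. In this second case we approximate only the traceless part, since otherwise no $k$ is enough. In Sections 4 and 6 we prove that
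\begin{equation}\label{main}
r_+(d,\eps)\asymp1+\eps d,\qquad r(d,\eps)\asymp1+\eps^2d.
\end{equation}
Thus a perturbation of fixed size may require a number of columns proportional to $d$. For $\eps=10^{-3}d^{-1/2}$, covariations need exactly two columns, while quadratic variations need a number of order $\sqrt d$. We also construct a Brownian motion for which $o(d)$ columns give asymptotically the same relative mean square error as a single column.

The upper bound for $r$ rests on an inequality proved in Section 5. If $2\le k\le d$ and a Hermitian operator $\Phi$ on the $d\times N$ matrices has a nonnegative quadratic form on those of rank at most $k$, then
\begin{equation}\label{key}
\|\Phi\|_1\le257\sqrt{d/k}\,\Tr\Phi .
\end{equation}
Such operators are studied in quantum information theory, where they detect the Schmidt number of a state. Gurvits and Barnum \cite{GB} treated $k=1$, for which the correct factor has order $d$. Szarek, Werner and \.Zyczkowski \cite{SWZ} found the order of the volume radius of the set of states of Schmidt number at most $k$. Spectral criteria and the largest Frobenius ball for this set appear in \cite{AMRS} and \cite{APPT}.

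The closest earlier work is that of Aubrun, Davidson, M\"uller-Hermes, Paulsen and Rahaman \cite{ADMPR}. They proved that the largest completely bounded norm of a unital $k$-positive map on $d\times d$ matrices lies between $c\sqrt{d/k}$ and $(2d-k)/k$, and equals $d$ for $k=1$. To our knowledge this gap has remained open. Inequality (\ref{key}) closes it: their lower bound has the right order for every $k\ge2$. A factor of order $d/k$ in (\ref{key}) would only give $r(d,\eps)\le C(1+\eps d)$. Our random example for the lower bound on $r$ is in the spirit of \cite{SWZ} and \cite{ADMPR}. The main difficulty is to show that no covariance is worse than this example by more than a constant factor.

Section 2 gathers the facts on L\'evy processes and the two noncommutative inequalities that are needed.

\section{Preliminaries on matrix L\'evy processes and noncommutative inequalities}

Let $\MM_{d\times k}$ be the space of complex $d\times k$ matrices, with $\langle A,B\rangle=\tr(A^*B)$ and Frobenius norm $\|A\|$. We write $\MM_d=\MM_{d\times d}$, and $E_{ij}$ for the matrix units. The real space of Hermitian matrices is $\HH_d$. Its traceless subspace is $\HH_d^0$, and $V^0=V-d^{-1}\tr(V)I_d$. The operator norm and the trace norm are $\|\cdot\|_\infty$ and $\|\cdot\|_1$.

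For operators acting on a space of matrices, $\Tr$ is the trace, $\cI$ is the identity, and $\op{V}{W}$ is the map $\Theta\mapsto\langle W,\Theta\rangle V$. Given a self-adjoint operator $\Phi$ we always write
\[
Q(V)=\langle V,\Phi V\rangle .
\]
A self-adjoint operator on $\HH_d$ extends complex linearly to a self-adjoint operator on $\MM_d$ with the same eigenvalues. We use the same letter for both. Throughout, $d\ge2$, and $c,C$ are positive universal constants which may change from line to line.

\paragraph{Covariations}
Let $(X,Y)$ be a L\'evy process in $\MM_{d\times k}\times\MM_{d\times k}$. As in \cite{DPR}, the matrix $[X,Y^*]$ has entries $\sum_l[X_{il},\overline{Y_{jl}}]$, and $[X]=[X,X^*]$. For some nonrandom $\Psi_0\in\MM_d$,
\begin{equation}\label{cov}
[X,Y^*](t)=t\Psi_0+\sum_{s\le t}\Delta X(s)\Delta Y(s)^* .
\end{equation}
We call this process a \emph{$k$-covariation}. It is a L\'evy process in $\MM_d$ with no Gaussian part and with jumps of rank at most $k$. A \emph{$k$-difference} is a process $[X]-[Y]$, where $X,Y$ are L\'evy processes in $\MM_{d\times k}$ and $[X],[Y]$ are independent.

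\paragraph{Approximation of L\'evy processes}
Triplets $(\cA,\nu,\Psi)$ refer to the centering function $V/(1+\|V\|^2)$. A L\'evy process $L$ is a \emph{limit} of L\'evy processes $L^n$ if $L^n(1)\to L(1)$ in law. Equivalently, suitable copies of $L^n$ converge to $L$ in probability, uniformly on bounded intervals \cite[Theorem 15.17]{Ka}. This is the approximation used in \cite{DPR}. By \cite[Theorem 8.7]{Sato}, it holds if and only if $\Psi^n\to\Psi$, $\int f\,d\nu^n\to\int f\,d\nu$ for each bounded continuous $f$ vanishing near $0$, and
\begin{equation}\label{sato}
\lim_{\eta\downarrow0}\limsup_{n\to\infty}\Bigl\|\cA^n+\int_{\|V\|\le\eta}\op{V}{V}\,\nu^n(dV)-\cA\Bigr\|_\infty=0 .
\end{equation}

Let $\cV$ be a closed subset of a Euclidean space, invariant under multiplication by real numbers. Denote by $K(\cV)$ the set of finite sums $\sum_j\op{V_j}{V_j}$ with $V_j\in\cV$. This convex cone is closed, since it is generated by a compact set of operators of trace one. By separation, a self-adjoint $\cA$ belongs to $K(\cV)$ if and only if
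\begin{equation}\label{dual}
\Tr(\Phi\cA)\ge0\quad\text{for every self-adjoint $\Phi$ with $Q\ge0$ on $\cV$.}
\end{equation}

\begin{proposition}\label{closure}
A L\'evy process with triplet $(\cA,\nu,\Psi)$ is a limit of L\'evy processes with no Gaussian part and jumps in $\cV$ if and only if $\nu$ is concentrated on $\cV$ and $\cA\in K(\cV)$. The approximating processes can then be taken compound Poisson with drift.
\end{proposition}

\begin{proof}
For necessity, use functions $f$ with compact support disjoint from $\cV$, and note that the integrals in (\ref{sato}) belong to $K(\cV)$. Conversely, let $\cA=\sum_j\op{V_j}{V_j}$ with $V_j\in\cV\setminus\{0\}$. The triplets $(0,\nu^n,\Psi)$ with
\[
\nu^n=\nu|_{\{\|V\|>1/n\}}+\frac{n^2}{2}\sum_j\bigl(\delta_{V_j/n}+\delta_{-V_j/n}\bigr)
\]
satisfy the three convergence conditions.
\end{proof}

\paragraph{Khintchine and Grothendieck inequalities}
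Let $P$ be a finite set, and let $\sigma^l_i$, for $1\le l\le n$ and $i\in P$, be independent uniform signs. For $J\subset\{1,\dots,n\}$ and $p\in P^J$, put $\sigma_p=\prod_{l\in J}\sigma^l_{p_l}$. For a family $a=(a_p)_{p\in P^n}$ of square matrices of equal size, define the block matrices and the norm
\[
a^J=\bigl(a_{(p,q)}\bigr)_{p\in P^J,\ q\in P^{J^c}},\qquad\|a\|_{\mathrm{fl}}=\max_J\|a^J\|_\infty .
\]
The next result is the iterated form, due to Haagerup and Pisier \cite{HP}, of the inequality of Lust-Piquard and Pisier \cite{LPP}. We include a proof by the truncation method of Haagerup and Musat \cite{HM}.

\begin{proposition}\label{khin}
For any two such families $a$ and $w$,
\[
\Bigl|\sum_p\tr(a_p^*w_p)\Bigr|\le8^n\,\|a\|_{\mathrm{fl}}\;\EE\Bigl\|\sum_p\sigma_pw_p\Bigr\|_1 .
\]
\end{proposition}

\begin{proof}
Assume $\|a\|_{\mathrm{fl}}\le1$, and put $S=\sum\sigma_pa_p$ and $F=\sum\sigma_pw_p$. Let $\mathcal P_j$ be the space of vector valued functions whose Walsh expansion has degree at most $j$ in each of the $n$ families of signs. It carries the $L^2$ norm.

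Let $c^l_i$ delete the factor $\sigma^l_i$ from a Walsh monomial which contains it, and annihilate the other monomials. Multiplication by $\sigma^l_i$ is $c^l_i+(c^l_i)^*$. The operator $\sum_i(c^l_i)^*c^l_i$ multiplies a monomial by its degree in the $l$th family. Write $c_p=\prod_{l\in J}c^l_{p_l}$ for $p\in P^J$. For $\eta,\eta_p\in\mathcal P_j$ we obtain
\[
\sum_{p\in P^J}\|c_p\eta\|^2\le j^{|J|}\|\eta\|^2,\qquad
\Bigl\|\sum_{p\in P^J}c_p^*\eta_p\Bigr\|^2\le(j+1)^{|J|}\sum_{p\in P^J}\|\eta_p\|^2,
\]
where the second bound is dual to the first on $\mathcal P_{j+1}$. Since
\[
S\eta=\sum_J\sum_{p\in P^J}c_p^*\sum_{q\in P^{J^c}}a_{(p,q)}c_q\eta,
\]
multiplication by $S$ maps $\mathcal P_j$ to $\mathcal P_{j+1}$ with norm at most $(\sqrt j+\sqrt{j+1})^n$. The same holds for $S^*$. As $(1+\sqrt2)(\sqrt2+\sqrt3)<8$, we have $\|S^*S\eta\|\le8^n\|\eta\|$ on $\mathcal P_1$.

Take the polar decomposition $S=U|S|$, and set $t=8^n/2$ and $R=U(|S|-t)_+$. Then $\|S-R\|_\infty\le t$. From $(x-t)_+\le x^2/(4t)$ we get
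\[
\|R\eta\|\le\frac{\|S^*S\eta\|}{4t}\le\frac{\|\eta\|}{2},\qquad\eta\in\mathcal P_1 .
\]
Put $a'_p=\EE(\sigma_pR)$. For nonrandom vectors $\xi_p$, $p\in P^J$, and $\eta_q$, $q\in P^{J^c}$,
\[
\sum_{p,q}\langle\xi_p,a'_{(p,q)}\eta_q\rangle=\EE\Bigl\langle\sum_p\sigma_p\xi_p,\,R\sum_q\sigma_q\eta_q\Bigr\rangle .
\]
Hence $\|a'\|_{\mathrm{fl}}\le1/2$. Finally,
\[
\sum_p\tr(a_p^*w_p)=\EE\tr\bigl((S-R)^*F\bigr)+\sum_p\tr\bigl((a'_p)^*w_p\bigr).
\]
The supremum $M$ of the modulus of the left side over $\|a\|_{\mathrm{fl}}\le1$ is finite and satisfies $M\le t\,\EE\|F\|_1+M/2$.
\end{proof}

We also use Haagerup's noncommutative Grothendieck inequality \cite{Ha}, in the following form.

\begin{proposition}\label{groth}
Let $b$ be a bilinear form on $\MM_d$ with $|b(U,U')|\le\beta\|U\|_\infty\|U'\|_\infty$. If the four finite sums $\sum A_sA_s^*$, $\sum A_s^*A_s$, $\sum B_sB_s^*$, $\sum B_s^*B_s$ are at most $\kappa I_d$, then $|\sum_sb(A_s,B_s)|\le2\kappa\beta$.
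\end{proposition}

\section{BGCD processes and their perturbations}

The BGCD process associated to a one-dimensional triplet $(a^2,\nu,\psi)$ has triplet $(a^2\cA_d,\nu_d,\psi I_d)$, where
\[
\nu_d(E)=d\int_{\mathbb R}\Pr(xuu^*\in E)\,\nu(dx)
\]
and $u$ is uniform on the unit sphere of $\CC^d$; see \cite[Proposition 6]{DPR}. If $x$ is a standard complex Gaussian vector, so that $\EE xx^*=I_d$, Wick's formula gives
\begin{equation}\label{wick}
\EE\op{xx^*}{xx^*}=\cI+\op{I_d}{I_d}=(d+1)\cA_d .
\end{equation}
For $1\le k\le d$ define
\[
\cV_k=\{V\in\HH_d:\rank V\le k\},\qquad\cV_k^+=\{\pm V^0:V\in\cV_k,\ V\ge0\}.
\]
A matrix $W\in\HH_d^0$ is the traceless part of a nonnegative element of $\cV_k$ exactly when $W-\lambda_{\min}(W)I_d\in\cV_k$. In particular, $\cV_k^+$ is closed.

\begin{proposition}\label{crit}
Let $L$ be a L\'evy process in $\HH_d$ with rank one jumps and Gaussian covariance $\cA$. Let $\cA^0$ be the compression of $\cA$ to $\HH_d^0$.

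a) $L$ is a limit of $k$-covariations if and only if $\cA\in K(\cV_k)$.

b) $L^0$ is a limit of traceless parts of $k$-differences if and only if $\cA^0\in K(\cV_k^+)$.
\end{proposition}

\begin{proof}
(a) If $L$ is such a limit, apply Proposition \ref{closure} in the real space $\MM_d$. It gives $\cA=\sum\op{V_j}{V_j}$ with $\rank V_j\le k$. Each $V_j$ lies in the range of $\cA$, so it is Hermitian.

Conversely, if $\cA\in K(\cV_k)$, then $L$ is a limit of compound Poisson processes with drift, $t\Psi_0+\sum_{j\le N(t)}V_j$, with $V_j\in\cV_k$. Factor $V_j=x_jy_j^*$ measurably, with $x_j,y_j\in\MM_{d\times k}$. Let $B$ be an independent Brownian motion in $\CC^d$ with $[B](t)=tI_d$, and let $e\in\CC^k$ be a unit vector. The process above equals $[X,Y^*]$ for
\[
X(t)=\Psi_0B(t)e^*+\sum_{j\le N(t)}x_j,\qquad Y(t)=B(t)e^*+\sum_{j\le N(t)}y_j .
\]

(b) Independent L\'evy processes have no common jumps. Hence the jumps of a $k$-difference are semidefinite elements of $\cV_k$, and Proposition \ref{closure} gives necessity.

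Conversely, consider a compound Poisson process with jumps in $\cV_k^+$ and drift $\Psi_+-\Psi_-\in\HH_d^0$, where $\Psi_\pm\ge0$. Write each jump measurably as $(xx^*)^0$ when this is possible, and as $-(yy^*)^0$ otherwise, with $x,y\in\MM_{d\times k}$. The sums of the $x$'s and of the $y$'s are independent compound Poisson processes. Add to them $\Psi_+^{1/2}Be^*$ and $\Psi_-^{1/2}B'e^*$, with $B'$ an independent copy of $B$. This gives the required $X$ and $Y$.
\end{proof}

A first consequence is a converse to \cite[Theorem 12]{DPR}.

\begin{corollary}
A unitarily invariant L\'evy process in $\HH_d$ is a limit of $1$-covariations if and only if it is a BGCD process.
\end{corollary}

\begin{proof}
Sufficiency follows from (\ref{wick}) and Proposition \ref{crit}. For necessity, Propositions \ref{closure} and \ref{crit} show that the jumps have rank one and that $\cA\in K(\cV_1)$. Each component of the triplet equals its average under unitary conjugation. Averaging turns $\cA$ into a multiple of $\cA_d$ by (\ref{wick}), the L\'evy measure into one of the form $\nu_d$, and $\Psi$ into a scalar matrix.
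\end{proof}

For $0<\eps\le1$, let $\mathcal L_d(\eps)$ be the class of L\'evy processes in $\HH_d$ whose jumps, if any, have rank one, and whose Gaussian covariance satisfies
\begin{equation}\label{pert}
(1-\eps)\cA_d\le\cA\le(1+\eps)\cA_d .
\end{equation}
Other values of $a^2>0$ reduce to this one by scaling. We define $r(d,\eps)$ as the least $k$ such that every $L\in\mathcal L_d(\eps)$ is a limit of $k$-covariations. Likewise, $r_+(d,\eps)$ is the least $k$ such that $L^0$ is a limit of traceless parts of $k$-differences for every $L\in\mathcal L_d(\eps)$.

Both numbers are at most $d$ by Proposition \ref{crit}. That proposition also shows that only $\cA$ matters. In the examples below, the drift and the L\'evy measure may therefore be those of any BGCD process.

\begin{remark}\label{one}
The covariance $\cA=\cA_d-(\eps/d)\op{I_d}{I_d}$ satisfies (\ref{pert}), and
\[
\langle I_d,\cA I_d\rangle=d-\eps d<d-\eps=\Tr\cA .
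\]
But $(\tr V)^2\ge\|V\|^2$ for every semidefinite $V$, so $\cA$ is not a sum of operators $\op{V}{V}$ with $V$ semidefinite. Hence $r(d,\eps)\ge2$ for every $\eps>0$. Moreover, a process with this covariance is not a limit of $k$-differences for any $k$. This is why the trace is removed in the definition of $r_+$.
\end{remark}

\section{Quadratic variation case}

We first treat differences of independent quadratic variations. Here the lower bound comes from an explicit example, in which the imaginary parts of the entries have a larger variance than the real parts.

\begin{theorem}\label{qv}
For $d\ge2$ and $0<\eps\le1$,
\[
\max\Bigl\{1,\frac{\eps(d+1)-1}{1+\eps}\Bigr\}\le r_+(d,\eps)\le C(1+\eps d).
\]
\end{theorem}

\begin{proof}
\emph{Lower bound.} Let $T$ be transposition on $\HH_d^0$. It is a self-adjoint involution with trace $d-1$. Extend it by zero on $I_d$ and take $\cA=\cA_d-\eps T/(d+1)$, which satisfies (\ref{pert}).

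Suppose that $\cA^0\in K(\cV_k^+)$. We may assume $k<d$. For $V\ge0$ of rank at most $k$,
\[
\langle V^0,TV^0\rangle=\tr(VV^\top)-\frac{(\tr V)^2}{d}\ge-\frac{(\tr V)^2}{d},\qquad
\|V^0\|^2\ge\Bigl(\frac1k-\frac1d\Bigr)(\tr V)^2 .
\]
Thus the form of $T+\frac{k}{d-k}\cI$ is nonnegative on $\cV_k^+$. Since $\dim\HH_d^0=d^2-1$, condition (\ref{dual}) yields
\[
1-\eps(d+1)+\frac{k}{d-k}(d+1-\eps)\ge0 .
\]
This is the inequality $k(1+\eps)\ge\eps(d+1)-1$.

\emph{Upper bound.} Let $4\le k\le d$, and let $\Phi$ be self-adjoint on $\HH_d^0$ with $Q\ge0$ on $\cV_k^+$. We will prove
\begin{equation}\label{pos}
\|\Phi\|_1\le C\,\frac dk\,\Tr\Phi .
\end{equation}
Under (\ref{pert}) we have $\|(d+1)\cA^0-\cI\|_\infty\le\eps$. So (\ref{pos}) and (\ref{dual}) give $\cA^0\in K(\cV_k^+)$ whenever $k\ge C\eps d$. Together with $r_+\le d$, this proves the theorem.

Extend $\Phi$ by $\Phi I_d=0$. Then $Q(V)\ge0$ for all nonnegative $V\in\cV_k$. Put $m=\lfloor k/4\rfloor$ and $n=4m$. Let $X$ be a $d\times n$ matrix of independent standard complex Gaussian variables, and define
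\[
\Phi_X\Theta=X^*\Phi(X\Theta X^*)X,\qquad\Theta\in\HH_n .
\]
Diagonalizing $\Theta$ and using (\ref{wick}), we find $\EE Q(X\Theta X^*)=\|\Theta\|^2\Tr\Phi$. Therefore $\EE\Tr\Phi_X=n^2\Tr\Phi$ and $\EE Q(XX^*)=n\Tr\Phi$.

Both matrices $X(\|\Theta\|_\infty I_n\pm\Theta)X^*$ are nonnegative and have rank at most $k$. Adding their $Q$-values gives
\[
-Q(X\Theta X^*)\le\|\Theta\|_\infty^2\,Q(XX^*).
\]
Fix $X$ and take $\Theta=\Pi g$, where $g$ is a standard Gaussian vector in $\HH_n$ and $\Pi$ is the projection onto the negative spectral subspace of $\Phi_X$. Jensen's inequality and the usual bound for the norm of a Gaussian matrix give $\EE\|\Pi g\|_\infty^2\le\EE\|g\|_\infty^2\le Cn$. So the negative part of $\Phi_X$ has trace at most $CnQ(XX^*)$. Consequently
\begin{equation}\label{compress}
\EE\|\Phi_X\|_1\le Cn^2\Tr\Phi .
\end{equation}

Split $X$ into four $d\times m$ blocks $X_1,\dots,X_4$. The operator
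\[
F:\ Z\longmapsto X_1^*\Phi(X_3ZX_4^*)X_2,\qquad Z\in\MM_m,
\]
is a block of the complexification of $\Phi_X$, so $\|F\|_1\le\|\Phi_X\|_1$. Condition on the signs of the real parts of the entries of $X$. The conditional expectation of $F$ is $\pi^{-2}\sum_p\sigma_pw_p$, where $p=((i_l,\alpha_l))_{l=1}^4$, with $i_l\le d$ and $\alpha_l\le m$, and
\[
w_p=\langle E_{i_1i_2},\Phi E_{i_3i_4}\rangle\,\op{E_{\alpha_1\alpha_2}}{E_{\alpha_3\alpha_4}} .
\]
By (\ref{compress}) and Jensen's inequality, $\EE\|\sum\sigma_pw_p\|_1\le Cm^2\Tr\Phi$. Define $a_p$ by the same formula with $D=\operatorname{sign}(\Phi)$ in place of $\Phi$. Then $\sum_p\Tr(a_p^*w_p)=m^4\|\Phi\|_1$.

Let $D^J$ be the rearrangement of the entries of $D$ with row indices $i_l$, $l\in J$, and the other $i_l$ as column indices. Up to permutations, $a^J$ is the Kronecker product of $D^J$ and one factor for each $\alpha_l$. If $l\in J\cap\{1,2\}$ or $l\in\{3,4\}\setminus J$, this factor is a row or column of norm $\sqrt m$. Otherwise it is $I_m$. Let $e$ be the number of factors of the first kind, so that $\|a^J\|_\infty=m^{e/2}\|D^J\|_\infty$.

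If $e=4$, then $D^J=D$ has norm at most $1$. If $e=3$, then $D^J$ is a row or column of $d$ submatrices of $D$, and has norm at most $\sqrt d$. If $e\le2$, we bound its norm by the Frobenius norm of $D$, which is at most $d$. Since $m\le d$, it follows that $\|a\|_{\mathrm{fl}}\le md$. Proposition \ref{khin} gives $m^4\|\Phi\|_1\le Cm^3d\Tr\Phi$, which is (\ref{pos}).
\end{proof}

\section{Forms which are nonnegative on low rank matrices}

Identify $\MM_{d\times N}$ with $\CC^d\otimes\CC^N$ by $E_{il}\leftrightarrow e_i\otimes e_l$. A Hermitian operator $\Phi$ on this space is \emph{$m$-block positive} if $Q(Z)\ge0$ whenever $\rank Z\le m$. An operator has \emph{Schmidt number at most $m$} if it is a sum of operators $\op{Z}{Z}$ with $\rank Z\le m$. As in (\ref{dual}), these two closed cones are dual to each other.

For $W=\sum E_{ij}\otimes W_{ij}$, the partial transpose and the partial traces are
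\[
W^\Gamma=\sum_{i,j}E_{ji}\otimes W_{ij},\qquad\tr_1W=\sum_iW_{ii},\qquad\tr_2W=(\tr W_{ij})_{i,j}.
\]
Multiplying blocks shows that
\begin{equation}\label{partial}
\tr_1\bigl((W^\Gamma)^2\bigr)=\sum_{i,j}W_{ij}W_{ji}=\tr_1(W^2),\qquad
\tr_2\bigl((W^\Gamma)^2\bigr)=\bigl(\tr_2(W^2)\bigr)^\top .
\end{equation}

To estimate $\|\Phi\|_1$ we split the partial transpose of $\operatorname{sign}(\Phi)$ at the spectral level $\sqrt{md}$. The Khintchine inequality controls the lower part. The upper part can be represented using only matrices of rank two.

\begin{lemma}\label{split}
Let $1\le m\le d$, $N\ge1$ and $\kappa=\sqrt{d/m}$. For every $m$-block positive $\Phi$ on $\CC^d\otimes\CC^N$ there is a Hermitian operator $G$ such that

a) $\tr_1|G|\le\kappa I_N$ and $\tr_2|G|\le(N/d)\kappa I_d$;

b) the operators $\kappa\cI\pm G^\Gamma$ have Schmidt number at most two;

c) $\|\Phi\|_1\le256\,\kappa\Tr\Phi+\Tr(\Phi G^\Gamma)$.
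\end{lemma}

\begin{proof}
Put $D=\operatorname{sign}(\Phi)$ and $\theta=\sqrt{md}=m\kappa$. Write $D^\Gamma=G+H$, where $G$ is the spectral part of $D^\Gamma$ with eigenvalues of modulus greater than $\theta$. Then
\[
|G|\le\theta^{-1}(D^\Gamma)^2,\qquad H^2\le(D^\Gamma)^2,\qquad\|H\|_\infty\le\theta .
\]
Since $D^2\le\cI$, part (a) follows from (\ref{partial}).

For (b) we use the Kraus representation of the Werner--Holevo map \cite{WH} and of its symmetric analogue:
\[
I_d\otimes\tr_1W\pm W^\Gamma=\frac12\sum_{i,j}\bigl((E_{ij}\pm E_{ji})\otimes I_N\bigr)\,W\,\bigl((E_{ij}\pm E_{ji})\otimes I_N\bigr)^* .
\]
The matrices $E_{ij}\pm E_{ji}$ have rank at most two. So the left side has Schmidt number at most two whenever $W\ge0$. Apply this with opposite signs to the positive and negative parts of $G$, and add. We find that $I_d\otimes\tr_1|G|\pm G^\Gamma$ has Schmidt number at most two. By (a), the operator $I_d\otimes(\kappa I_N-\tr_1|G|)$ has Schmidt number at most one. Adding it proves (b).

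In particular $\|G^\Gamma\|_\infty\le\kappa$. Using (\ref{partial}) again, the Hermitian operator $D'=D-G^\Gamma=H^\Gamma$ satisfies
\begin{equation}\label{three}
\|D'\|_\infty\le2\kappa,\qquad\|(D')^\Gamma\|_\infty\le\theta,\qquad\sum_{i,j}D'_{ij}D'_{ji}=\tr_1(H^2)\le dI_N .
\end{equation}
Let $X,X'$ be independent $d\times m$ matrices of independent uniform signs, and put
\[
F=(X^*\otimes I_N)\,\Phi\,(X'\otimes I_N)=\sum_{i,\alpha,j,\beta}X_{i\alpha}X'_{j\beta}\,E_{\alpha\beta}\otimes\Phi_{ij}.
\]
With $Y_\zeta=X+\zeta X'$, polarization gives
\[
F=\frac14\sum_{\zeta^4=1}\bar\zeta\,(Y_\zeta^*\otimes I_N)\,\Phi\,(Y_\zeta\otimes I_N).
\]
Each operator $(Y_\zeta^*\otimes I_N)\Phi(Y_\zeta\otimes I_N)$ is nonnegative by $m$-block positivity. Its expected trace is $2m\Tr\Phi$. Hence $\EE\|F\|_1\le2m\Tr\Phi$.

We apply Proposition \ref{khin} with $n=2$ and $a_{(i,\alpha),(j,\beta)}=E_{\alpha\beta}\otimes D'_{ij}$. By (\ref{three}), both $\sum a_pa_p^*$ and $\sum a_p^*a_p$ have norm at most $md=\theta^2$. Thus $\|a^J\|_\infty\le\theta$ for $J=\emptyset$ and $J=\{1,2\}$. Up to permutations, the other two block matrices are
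\[
\Bigl(\sum_{\alpha,\beta}E_{\alpha\beta}\otimes E_{\alpha\beta}\Bigr)\otimes D'
\qquad\text{and}\qquad
\Bigl(\sum_{\alpha,\beta}E_{\beta\alpha}\otimes E_{\alpha\beta}\Bigr)\otimes(D')^\Gamma .
\]
The factors in parentheses have norms $m$ and $1$. Therefore $\|a\|_{\mathrm{fl}}\le2\theta$, and
\[
m^2\,|\Tr(\Phi D')|\le64\cdot2\theta\cdot2m\Tr\Phi=256\,m^2\kappa\Tr\Phi .
\]
Since $\|\Phi\|_1=\Tr(\Phi D')+\Tr(\Phi G^\Gamma)$, this proves (c).
\end{proof}

\begin{theorem}\label{block}
Let $2\le m\le d$ and $N\ge1$. Every $m$-block positive operator $\Phi$ on $\CC^d\otimes\CC^N$ satisfies
\[
\|\Phi\|_1\le257\sqrt{d/m}\,\Tr\Phi .
\]
\end{theorem}

\begin{proof}
As $m\ge2$, Lemma \ref{split}(b) gives $\Tr(\Phi G^\Gamma)\le\kappa\Tr\Phi$. Now use part (c).
\end{proof}

Recall that a linear map $\varphi$ on $\MM_d$ is $m$-positive if $\varphi\otimes\mathrm{id}_{\MM_m}$ is positive, and that $\|\varphi\|_{cb}=\sup_N\|\varphi\otimes\mathrm{id}_{\MM_N}\|$.

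\begin{corollary}\label{cb}
Let $2\le m\le d$ and $\lambda=257\sqrt{d/m}$.

a) For every $N$ and every Hermitian contraction $D$ on $\CC^d\otimes\CC^N$, the operator $\lambda\cI+D$ has Schmidt number at most $m$.

b) Every unital $m$-positive map $\varphi$ from $\MM_d$ to the bounded operators on a Hilbert space satisfies $\|\varphi\|_{cb}\le\lambda$.

In neither statement can the order $\sqrt{d/m}$ be improved.
\end{corollary}

\begin{proof}
Part (a) is dual to Theorem \ref{block}. A vector of rank at most $m$ belongs to $\CC^d\otimes E$ for some subspace $E$ of dimension at most $m$. Hence $\varphi\otimes\mathrm{id}$ is nonnegative on operators of Schmidt number at most $m$. Applying it to $\lambda\cI\pm D$ gives $\|(\varphi\otimes\mathrm{id})(D)\|_\infty\le\lambda$. For an arbitrary contraction $W$, take $D=W\otimes E_{12}+W^*\otimes E_{21}$. This proves (b).

By \cite[Theorem 4.1]{ADMPR}, there is a unital $m$-positive map $\MM_d\to\MM_d$ with $\|\varphi\|_{cb}\ge c\sqrt{d/m}$. Since (a) implies (b) with the same $\lambda$, both are optimal in order.
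\end{proof}

For BGCD processes we need a Hermitian version which is relative to $\cA_d$ and includes rank two.

\begin{proposition}\label{herm}
Let $2\le k\le d$, and let $\Phi$ be self-adjoint on $\HH_d$ with $Q\ge0$ on $\cV_k$. Then
\[
\|\cA_d^{1/2}\Phi\cA_d^{1/2}\|_1\le10^3\sqrt{d/k}\,\Tr(\Phi\cA_d).
\]
\end{proposition}

\begin{proof}
Let $x,x'$ be independent standard complex Gaussian vectors. By (\ref{wick}),
\[
\tau:=(d+1)\Tr(\Phi\cA_d)=\Tr\Phi+Q(I_d)=\EE Q(xx^*)\ge0 .
\]
The form $Q$ is nonnegative on the real span of any two elements of $\cV_1$. Hence
\begin{equation}\label{cs}
|\langle uu^*,\Phi(vv^*)\rangle|\le Q(uu^*)^{1/2}Q(vv^*)^{1/2},\qquad u,v\in\CC^d .
\end{equation}
Taking $u=x$, $v=x'$ and averaging gives $|Q(I_d)|\le\tau$. Therefore $\Tr\Phi\le2\tau$.

Let $Z=\sum z_iu_iu_i^*$ be the spectral decomposition of $Z\in\HH_d$. The matrices $u_iu_i^*$ extend to an orthonormal basis of $\HH_d$ contained in $\cV_2$. So $\sum_iQ(u_iu_i^*)\le\Tr\Phi\le2\tau$. Averaging (\ref{cs}) with $v=x$ gives
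\[
|\langle Z,\Phi I_d\rangle|\le\sqrt\tau\sum_i|z_i|\,Q(u_iu_i^*)^{1/2}\le\sqrt2\,\tau\|Z\| .
\]
Thus $\|\Phi I_d\|\le\sqrt2\,\tau$.

Next, for $U,U'\in\MM_d$, define the operator $T_{U,U'}Z=UZ^\top U'$ on $\MM_d$ and the bilinear form $b(U,U')=\Tr(\Phi T_{U,U'})$. If $U$ is a contraction, then
\[
y=U\bar x+(I_d-UU^*)^{1/2}x'
\]
is again a standard complex Gaussian vector. From (\ref{wick}) we get
\[
\EE\,(x^*\Theta x)\,yy^*=\tr(\Theta)I_d+U\Theta^\top U^* .
\]
Consequently, by (\ref{cs}),
\[
|Q(I_d)+b(U,U^*)|=|\EE\langle xx^*,\Phi(yy^*)\rangle|\le\tau .
\]
For contractions $U,U'$, the matrices $U_\zeta=(U+\zeta(U')^*)/2$ are contractions, and
\[
b(U,U')=\sum_{\zeta^4=1}\zeta\,\bigl(Q(I_d)+b(U_\zeta,U_\zeta^*)\bigr).
\]
So $b$ has norm at most $4\tau$.

Put $m=\lfloor k/2\rfloor\ge k/3$. Suppose $Z=V+\mathrm iW$ has rank at most $m$, with $V,W$ Hermitian. Then $V,W\in\cV_k$, and $\langle Z,\Phi Z\rangle=Q(V)+Q(W)\ge0$. Hence Lemma \ref{split} applies with $N=d$. Take the spectral decomposition $G=\sum_s\lambda_s\op{U_s}{U_s}$, with $U_s\in\MM_d$. Comparing entries gives
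\[
G^\Gamma=\sum_s\lambda_sT_{\overline{U_s},U_s},\qquad
\tr_2|G|=\sum_s|\lambda_s|U_sU_s^*,\qquad
\tr_1|G|=\sum_s|\lambda_s|\overline{U_s^*U_s}.
\]
Apply Proposition \ref{groth} to $A_s=|\lambda_s|^{1/2}\overline{U_s}$ and $B_s=\operatorname{sign}(\lambda_s)|\lambda_s|^{1/2}U_s$. By Lemma \ref{split}(a), it gives $|\Tr(\Phi G^\Gamma)|\le8\kappa\tau$. Part (c) of the lemma now yields
\[
\|\Phi\|_1\le520\,\kappa\tau\le901\sqrt{d/k}\,\tau .
\]

Finally, $((d+1)\cA_d)^{1/2}=\cI+\gamma\op{I_d}{I_d}$, where $\gamma>0$ and $2\gamma+d\gamma^2=1$. Therefore
\[
(d+1)\|\cA_d^{1/2}\Phi\cA_d^{1/2}\|_1\le\|\Phi\|_1+2\gamma\sqrt d\,\|\Phi I_d\|+d\gamma^2|Q(I_d)|\le\|\Phi\|_1+4\tau,
\]
and the result follows.
\end{proof}

\section{Optimal rank of covariation approximations}

We now construct the covariance which gives the lower bound. It is based on two orthogonal subspaces between which every low rank matrix divides its squared norm almost equally. The covering argument is standard; compare \cite{SWZ} and \cite{CP}.

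\begin{lemma}\label{example}
There is a universal constant $C_0$ with the following property. For each $d\ge2$ there are orthogonal subspaces $E_+,E_-$ of $\HH_d^0$, of dimension $n=\lfloor(d^2-1)/2\rfloor$, such that the difference $R=P_+-P_-$ of their orthogonal projections satisfies
\begin{equation}\label{flat}
|\langle V,RV\rangle|\le C_0\sqrt{\frac{\rank V}{d}}\,\|V\|^2,\qquad V\in\HH_d .
\end{equation}
\end{lemma}

\begin{proof}
Rotate a fixed pair of such subspaces by a Haar distributed orthogonal transformation of $\HH_d^0$. The quadratic form of a traceless self-adjoint contraction has mean zero on the unit sphere and is $2$-Lipschitz there. Concentration on the sphere and polarization give, for fixed unit vectors $V,W\in\HH_d$,
\[
\Pr\bigl(|\langle V,RW\rangle|>s\bigr)\le4e^{-cd^2s^2}.
\]

Let $S_k$ be the unit sphere of $\cV_k$. Its elements have the form $U\operatorname{diag}(z)U^*$, with $U$ in the operator norm unit ball of $\MM_{d\times k}$ and $z$ in the Euclidean unit ball of $\mathbb R^k$. Volume estimates for these two balls give a $1/8$-net $N_k\subset S_k$ with at most $e^{Ckd}$ points.

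Put $\delta_k=\sup_{V,W\in S_k}|\langle V,RW\rangle|$. The difference between a point of $S_k$ and a nearest point of $N_k$ is a sum of two elements of $\cV_k$, each of norm at most $1/8$. Hence
\[
\delta_k\le\max_{V,W\in N_k}|\langle V,RW\rangle|+\delta_k/2 .
\]
The probability that $\delta_k>C_0\sqrt{k/d}$ for some $k$ is therefore at most
\[
\sum_{k\ge1}4\exp\bigl((2C-cC_0^2/4)kd\bigr).
\]
This is less than one when $C_0$ is large enough.
\end{proof}

Fix such an $R$. Since $\cA_d\ge\cI/(d+1)$, the operator
\begin{equation}\label{Aeps}
\cA_{d,\eps}=\cA_d+\frac{\eps}{d+1}R
\end{equation}
satisfies (\ref{pert}). Its trace is $d$.

\begin{theorem}\label{rankthm}
Let $d\ge2$ and $0<\eps\le1$.

a) If $2\le k\le d$ and $\eps\le10^{-3}\sqrt{k/d}$, then every process in $\mathcal L_d(\eps)$ is a limit of $k$-covariations.

b) If $k<\eps^2d/(9C_0^2)$, then no process in $\mathcal L_d(\eps)$ with Gaussian covariance $\cA_{d,\eps}$ is a limit of $k$-covariations.

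Consequently
\[
c(1+\eps^2d)\le r(d,\eps)\le C(1+\eps^2d),
\]
and $r(d,\eps)=2$ for $0<\eps\le10^{-3}\sqrt{2/d}$.
\end{theorem}

\begin{proof}
(a) By (\ref{pert}), $\cA=\cA_d^{1/2}(\cI+D)\cA_d^{1/2}$ with $\|D\|_\infty\le\eps$. If $Q\ge0$ on $\cV_k$, Proposition \ref{herm} gives
\[
\Tr(\Phi\cA)\ge\Tr(\Phi\cA_d)-\eps\|\cA_d^{1/2}\Phi\cA_d^{1/2}\|_1\ge0 .
\]
Now apply (\ref{dual}) and Proposition \ref{crit}.

(b) By (\ref{flat}), the form of $\Phi=C_0\sqrt{k/d}\,\cI-R$ is nonnegative on $\cV_k$. Since $2n\ge d^2-2\ge d(d+1)/3$,
\[
\Tr(\Phi\cA_{d,\eps})=C_0\sqrt{kd}-\frac{2n\eps}{d+1}\le d\Bigl(C_0\sqrt{k/d}-\frac\eps3\Bigr)<0 .
\]
Thus $\cA_{d,\eps}\notin K(\cV_k)$.

The last assertions follow from (a), (b), Remark \ref{one} and $r(d,\eps)\le d$.
\end{proof}

The same example has a quantitative form. Let $B$ be the centered Hermitian Brownian motion with covariance (\ref{Aeps}), so that $\EE\|B(1)\|^2=d$. Define the least relative error
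\[
e_k(B)=\inf\Bigl(\frac1d\,\EE\|B(1)-Z(1)\|^2\Bigr)^{1/2},
\]
where the infimum runs over all $k$-covariations $Z$ and all couplings of $Z$ with $B$.

\begin{theorem}\label{dist}
Let $0<\eps\le1$ and $h=(\sqrt{1+\eps}-\sqrt{1-\eps})/2$. For $1\le k\le d$,
\[
h-C\sqrt{k/d}\le e_k(B)\le e_1(B)\le h .
\]
In particular, for fixed $\eps$, we have $e_k(B)\to h$ as $d\to\infty$ whenever $k=o(d)$.
\end{theorem}

\begin{proof}
Put $a=(\sqrt{1+\eps}+\sqrt{1-\eps})/2$, and let $g$ be a standard Gaussian vector in $\HH_d$. The numbers $\sqrt{1\pm\eps}$ and $1$ are within $h$ of $a$. Hence
\[
\EE\|\cA_{d,\eps}^{1/2}g-a\cA_d^{1/2}g\|^2\le h^2\Tr\cA_d=h^2d .
\]
The proofs of Propositions \ref{closure} and \ref{crit} give $1$-covariations whose values at time one converge in law to $a\cA_d^{1/2}g$ and have the same second moments as this limit. They therefore converge in the quadratic Wasserstein distance. The triangle inequality gives $e_1(B)\le h$. Adding zero columns shows that $e_k(B)\le e_1(B)$.

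For the lower bound we may assume $d\ge4$ and $\EE\|B(1)-Z(1)\|^2\le h^2d$. Let $H$ be the centered Hermitian part of $Z(1)$. Then
\[
\rho^2:=\EE\|B(1)-H\|^2\le\EE\|B(1)-Z(1)\|^2\le d/2,
\]
and so $\EE\|H\|^2\le4d$. By (\ref{cov}), the covariance of $H$ is $\int\op{V}{V}\,\nu(dV)$ for a L\'evy measure $\nu$ concentrated on Hermitian matrices of rank at most $2k$.

Let $p_\pm$ and $q_\pm$ be the $L^2$ norms of $P_\pm H$ and $P_\pm B(1)$. Then $q_\pm^2=n(1\pm\eps)/(d+1)$. Integrating (\ref{flat}) against $\nu$ gives
\[
|p_+^2-p_-^2|\le4d\,C_0\sqrt{2k/d}.
\]
Also $\rho^2\ge(p_+-q_+)^2+(p_--q_-)^2$. Since $d\ge4$, it follows that
\[
p_++p_-\ge\sqrt{q_+^2+q_-^2}-\rho\ge\sqrt{\frac{d^2-2}{d+1}}-\sqrt{\frac d2}\ge\frac{\sqrt d}{8}.
\]
Therefore $|p_+-p_-|\le C\sqrt k$, and
\[
\rho\ge\frac{(q_+-q_-)-(p_+-p_-)}{\sqrt2}\ge h\sqrt{\frac{2n}{d+1}}-C\sqrt k\ge h\sqrt{d-2}-C\sqrt k .
\]
Dividing by $\sqrt d$ proves the result.
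\end{proof}

\section{Final remarks}

\begin{enumerate}
\item The term $\tr(\Theta)I_d$ in (\ref{Ad}) is essential for the case $k=2$ of Theorem \ref{rankthm}(a). Suppose it is omitted, so that the reference covariance is $\cI$, that of the Gaussian Unitary Ensemble. Let $d$ be even, let $J$ be real, orthogonal and antisymmetric, and put $TV=JV^\top J^\top$. This is a self-adjoint involution of $\HH_d$ with trace $-d$. For $\Phi=\op{I_d}{I_d}-T$ and orthonormal $u,v$,
\[
Q(suu^*+tvv^*)=(s+t)^2-2st\,|u^*J\bar v|^2\ge0 .
\]
However, $\Tr(\Phi(\cI+\eps T))=2d-\eps d(d-1)$. So $\cI+\eps T\notin K(\cV_2)$ as soon as $\eps>2/(d-1)$. For $k\ge4$, complexification and Theorem \ref{block} again give approximation for $\eps\le c\sqrt{k/d}$.

\item The example in Theorem \ref{qv} is explicit, while the subspaces in Lemma \ref{example} are random. It would be interesting to construct subspaces satisfying (\ref{flat}) explicitly.

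\item The constants have not been optimized. We do not know whether $r(d,\eps)/(\eps^2d)$ converges when $\eps\to0$ and $\eps^2d\to\infty$.
\end{enumerate}

\end{document}
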